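# The Sharp Stability Horizon of Low-Precision LoRA Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) becomes cheaper when its forward and backward passes run in low precision. For a linear model in dimension $d$ with relative rounding error $\epsilon$, the existing guarantee covers $O(1/(\epsilon\sqrt d))$ iterations and has an error term that grows with time when the adapter has surplus rank. For the same algorithm and assumptions, we prove linear convergence to an $O(\epsilon\sqrt d)$ floor that persists for order $1/(\eta\epsilon^2\sqrt d)$ iterations at stepsize $\eta$, with no growing term at any rank. Round-to-nearest attains this floor. For each fixed stepsize the horizon is also optimal: admissible quantizers can make the error as large as the target itself in that many steps. A small weight decay removes the horizon, and stochastic rounding replaces $\sqrt d$ by a logarithmic factor.

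## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen matrix by adding a trainable product $AB$. Quantizing the frozen matrix saves memory (Dettmers et al., 2023), and quantizing the other operands also saves arithmetic. In the second case new rounding errors enter at every step, and they may accumulate.

Anonymous (2026) formulated this fully quantized recursion for linear regression with a rank-$r^*$ target update $\Delta$ and adapter rank $r$. They proved that $\|A_TB_T-\Delta\|_F$ decays geometrically to a floor, provided the precision increases with $T$. Their results are upper bounds, which leaves a question open: *for how long does low-precision LoRA remain accurate?*

**Our theoretical results.** The table compares the guarantees when the rank and the spectrum of $\Delta$ are of constant order. Here $\bar\epsilon$ is $\epsilon$ times the square root of a logarithm.

| Setting | Iterations covered | Error floor |
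|---|---|---|
| Anonymous (2026), $r=r^*$ | $1/(\epsilon\sqrt d)$ | $\epsilon\sqrt d$ |
| Anonymous (2026), $r>r^*$ | $1/(\eta(\epsilon\sqrt d)^{2/3})$ | $\epsilon\sqrt d+(T\eta\epsilon\sqrt d)^2$ |
| **This paper, same algorithm, $r\ge r^*$** | $1/(\eta\epsilon^2\sqrt d)$ | $\epsilon\sqrt d$ |
| With weight decay | all | $\epsilon\sqrt d$ |
| With stochastic rounding | $1/(\eta\bar\epsilon^2)$ | $\bar\epsilon$ |

**Our contributions.**

- We extend the horizon by a factor of at least order $1/\epsilon$, and identify the matrix that training approaches up to a dimension-free error $O(\epsilon)$ (Theorem 4.2).
- We remove the over-rank drift term, including when the surplus directions are nonzero at initialization (Theorem 4.3).
- We prove matching lower bounds for the floor and, at fixed stepsize, for the horizon (Theorem 4.4).
- We show how weight decay and stochastic rounding avoid these two lower bounds (Theorems 4.2 and 4.5).

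**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_i$ is the $i$-th singular value. We write $c$ and $C$ for sufficiently small and sufficiently large positive constants. These, and the constants in $\lesssim$ and $O(\cdot)$, may depend on the bounds in Assumptions 3.1 and 4.1. They never depend on $d,k,N,T,\eta$ or $\epsilon$.

## 2 Related Work

**Empirical quantized variants of LoRA.** QLoRA (Dettmers et al., 2023) compresses the backbone. FALQON (Choi et al., 2025) also uses low-bit arithmetic during fine-tuning.

**Theoretical analysis of LoRA.** Zhang et al. (2025) proved linear convergence from spectral initialization in exact arithmetic. We draw on several ideas from matrix factorization. Gradient flow conserves the imbalance $A^\top A-BB^\top$ (Du et al., 2018), and weight decay contracts it (Kunin et al., 2021). Ma et al. (2021) obtained fast local convergence without a balancing penalty. Josz & Ouyang (2026) and Elhishi et al. (2026) computed Łojasiewicz exponents for over-parameterized factorizations. Lemma C.1 is a noise-tolerant inequality of that known type.

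**Theoretical analysis of low-precision training.** The closest work is Anonymous (2026), whose model we adopt. Tang et al. (2025) use the same error model for adaptive optimizers. Wind (2023) analyzes factorized gradient descent under arbitrary perturbations up to a prescribed stopping time, and separately tracks the part of the perturbation that creates imbalance. Pashakhanloo & Zavatone-Veth (2026) study slow scale drift caused by SGD noise. The observation that random quantization errors have small operator norm goes back to Achlioptas & McSherry (2007).

## 3 Theoretical Setup

### 3.1 Low-precision LoRA training

Let $X\in\mathbb R^{N\times d}$ and $Y\in\mathbb R^{N\times k}$ be the data, $W^\natural$ the frozen matrix, and $A_t\in\mathbb R^{d\times r}$, $B_t\in\mathbb R^{r\times k}$ the adapters. Given entrywise quantizers $\mathcal Q_i$, put
$$\widehat X=\mathcal Q_d(X),\quad \widehat W=\mathcal Q_w(W^\natural),\quad Z_t=\widehat X\widehat W+\mathcal Q_l\big(\widehat X\mathcal Q_A(A_t)\big)\mathcal Q_B(B_t).$$
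The iteration is
$$\begin{aligned}
A_{t+1}&=(1-\eta\omega)A_t-\tfrac\eta N\widehat X^\top\mathcal Q_r\big(\mathcal Q_o(Z_t-Y)\mathcal Q_B(B_t)^\top\big),\\
B_{t+1}&=(1-\eta\omega)B_t-\tfrac\eta N\mathcal Q_l\big(\widehat X\mathcal Q_A(A_t)\big)^\top\mathcal Q_o(Z_t-Y).
\end{aligned}\tag{1}$$
The weight decay $\omega$ is zero unless stated otherwise. In that case (1) is exactly the recursion of Anonymous (2026).

**Spectral initialization.** Let $U_rS_rV_r^\top$ be the rank-$r$ truncated SVD of $G_f=X^\top(Y-XW^\natural)/N$. Set $A_0=U_rS_r^{1/2}$ and $B_0=S_r^{1/2}V_r^\top$.

### 3.2 Data model

The labels are $Y=XW^*$, and $\Delta=W^*-W^\natural$.

**Assumption 3.1.** We have $\operatorname{rank}\Delta=r^*\le r$ and $N\ge Cd$. The rows of $X$ are i.i.d., centered and isotropic, with sub-Gaussian norm $O(1)$.

Write $\Lambda=\sigma_1(\Delta)$, $\lambda=\sigma_{r^*}(\Delta)$ and $\kappa=\Lambda/\lambda$.

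### 3.3 Quantization

**Assumption 3.2.** Each quantizer satisfies $|\mathcal Q_i(u)-u|\le\epsilon|u|$ for all $u\in\mathbb R$.

For floating-point formats without underflow or overflow, $\epsilon=\Theta(2^{-M_{\min}})$, where $M_{\min}$ is the shortest mantissa length.

## 4 Main Theory

We keep the normalization of the earlier work. Theorem B.1 makes the dependence on rank and spectrum explicit.

**Assumption 4.1.** $\Lambda,\lambda=\Theta(1)$ and $\|W^\natural\|,r=O(1)$.

Define the contraction factor and the reduced-rank regression solution on the quantized data by
$$\varrho=1-\frac{\eta\lambda}{48},\qquad \Delta_{\mathcal Q}=\operatorname*{argmin}_{\operatorname{rank}M\le r^*}\|\widehat X(\widehat W+M)-Y\|_F .$$

### 4.1 Exact Rank

**Theorem 4.2 (Convergence over the sharp horizon).** *Let Assumptions 3.1, 3.2 and 4.1 hold with $r=r^*$, $0<\eta\le c/\Lambda$ and $\epsilon\sqrt d\le c$. With probability at least $1-2e^{-cN}$, for every $T$ with $\eta T\epsilon^2\sqrt d\le c$,*
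$$\|A_TB_T-\Delta_{\mathcal Q}\|_F\lesssim\varrho^T+\epsilon,\qquad \|A_TB_T-\Delta\|_F\lesssim\varrho^T+\epsilon\sqrt d .$$
*With weight decay $C\epsilon^2\sqrt d\le\omega\le\epsilon\Lambda$, both bounds hold for all $T\ge0$.*

Up to constants, the hypotheses of either main theorem of Anonymous (2026) imply these conditions on $\eta,\epsilon,T$. The first bound shows that the factor $\sqrt d$ in the floor comes entirely from the one-time rounding of $X$ and $W^\natural$.

The contraction also improves. In Theorem B.1 a constant-factor decrease takes $O(\kappa)$ steps. The earlier stepsize conditions and rate $\eta\lambda/(64\kappa)$ require at least order $\kappa^3$ steps.

### 4.2 General Rank

**Theorem 4.3 (No over-rank drift term).** *Keep the hypotheses of Theorem 4.2, but allow $r\ge r^*$.*

*(a) All conclusions of Theorem 4.2 hold unchanged.*

*(b) Let $\omega=0$, and initialize from any matrix $G'$ with $\|G'-G_f\|_F=O(\epsilon\sqrt d)$ in place of $G_f$. With probability at least $1-2e^{-cN}$,*
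$$\|A_TB_T-\Delta\|_F\lesssim\begin{cases}\varrho^T+\epsilon\sqrt d&\text{if }\ \eta T\epsilon\sqrt d\le c,\\ \varrho^T+\epsilon\sqrt d+\epsilon^{2/3}&\text{if }\ \eta T\epsilon(\epsilon\sqrt d+\epsilon^{2/3})\le c.\end{cases}$$

Part (a) has a simple cause. The surplus columns start at zero, and relative rounding keeps them at zero. The over-rank gap in the experiments of Anonymous (2026) therefore requires some departure from the stated algorithm, such as an inexact SVD.

Part (b) allows nonzero surplus columns, as arise when the initial gradient is itself computed in low precision. Its first case already covers the entire earlier over-rank horizon. Its second case gives the floor and horizon of Theorem 4.2 whenever $\epsilon\ge d^{-3/2}$.

### 4.3 Lower Bounds

**Theorem 4.4 (The floor and the horizon are optimal).** *Let $N\ge Cd$, $0<\eta\le c$ and $0<\epsilon\sqrt d\le c$. There are instances satisfying Assumptions 3.1, 3.2 and 4.1, with $r=r^*=1$ and $\|\Delta\|_F=1$, that have the following properties with probability at least $1-2e^{-cN}$.*

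*(a) Let $d=k$ be a power of $4$, and let every quantizer be binary round-to-nearest with unit roundoff $\epsilon$. Throughout the horizon of Theorem 4.2,*
$$\|A_TB_T-\Delta\|_F\ge\tfrac14\epsilon\sqrt d-C(\varrho^T+\epsilon).$$

*(b) Let $d\ge2$ and $k=1$, with the SVD sign convention $B_0>0$. There are deterministic quantizers, fixed before the sample is drawn, such that*
$$\|A_TB_T-\Delta\|_F\ge1\quad\text{for some }T\le\frac{C}{\eta^2\epsilon^2\sqrt d}.$$

Thus, for each fixed stepsize, the worst-case horizon under Assumption 3.2 is $\Theta(1/(\epsilon^2\sqrt d))$.

**Bit-level reading.** At constant stepsize, a floor of at most $\tau\le c$ through step $T$ is guaranteed by
$$M_{\min}\ge\max\Big\{\tfrac12\log_2d+\log_2\tfrac1\tau,\ \ \tfrac14\log_2d+\tfrac12\log_2T\Big\}+O(1).$$
By Theorem 4.4, neither entry can be lowered under Assumption 3.2. The earlier exact rank theorem needs twice the second entry. The earlier over-rank theorem needs at least $\frac12\log_2d+\frac32\log_2T$ bits.

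### 4.4 Stochastic Rounding

Call a quantizer *stochastic* if, given its input and the past, its entrywise errors are independent and have mean zero.

**Theorem 4.5 (Logarithmic dependence on dimension).** *Let Assumptions 3.1, 3.2 and 4.1 hold with $r\ge r^*$ and $0<\eta\le c/\Lambda$. Let $\mathcal Q_d,\mathcal Q_w,\mathcal Q_o$ be stochastic, with $\widehat X$ and $\widehat W$ drawn once. Fix $T$ and $p\in(0,1)$, and suppose*
$$\bar\epsilon:=\epsilon\sqrt{8\log\big((N+d+k)(T+2)/p\big)}\le c.$$
*Suppose also that either $\omega=0$ and $\eta T\bar\epsilon^2\le c$, or $C\bar\epsilon^2\le\omega\le\bar\epsilon\Lambda$. Then, with probability at least $1-p-2e^{-cN}$,*
$$\|A_TB_T-\Delta\|_F\lesssim\varrho^T+\bar\epsilon .$$

This theorem allows $\epsilon\sqrt d\gg1$, a regime that the earlier theory excludes.

## 5 Proof Sketch

**Step 1: Absorb the static errors.** The matrices $\widehat X$ and $\widehat W$ never change, so we make them part of the loss. The remaining gradient error is $O(\epsilon)$, with no factor $\sqrt d$.

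**Step 2: Contract the product.** The modified loss satisfies a local Polyak–Łojasiewicz inequality as long as the imbalance $D=A^\top A-BB^\top$ is small.

**Step 3: Bound the drift.** The earlier proof keeps $(A_t,B_t)$ near $(A_0,B_0)$ by summing the step lengths, which costs $\eta\epsilon\sqrt d$ per step. We control only $D$. Both updates use the same computed residual, so its leading contributions to $D$ cancel. What remains is a rounding error times the residual, which costs $\eta\epsilon^2\sqrt d$ per step.

**Step 4: Attain the drift.** Rounding the data upward leaves a residual of order $\epsilon\sqrt d$ that the model cannot fit. Rounding the hidden activations upward turns this residual into steady growth of $D$. The update of $B$ is unstable once $\eta\|A\|^2$ is large.

## 6 Conclusion and Limitations

Under relative rounding errors and at fixed stepsize, spectrally initialized LoRA has worst-case floor $\Theta(\epsilon\sqrt d)$ and worst-case horizon $\Theta(1/(\epsilon^2\sqrt d))$. Surplus rank worsens neither.

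The two horizon bounds differ by a factor $1/\eta$ as $\eta\to0$. One quantizer in Theorem 4.4(b) is specially constructed, so standard rounding modes may be stable for longer. We do not know whether the term $\epsilon^{2/3}$ in Theorem 4.3(b) is necessary. As in the earlier work, the model is linear and the adapters are accumulated in full precision.

## References

- D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.
- Anonymous. On the convergence of low-precision LoRA training. ICLR 2027 submission, 2026.
- K. Choi et al. FALQON: Accelerating LoRA fine-tuning with low-bit floating-point arithmetic. arXiv:2510.24061, 2025.
- T. Dettmers et al. QLoRA: Efficient finetuning of quantized LLMs. *NeurIPS*, 2023.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.
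- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- C. Josz, W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.
- D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
- C. Ma, Y. Li, Y. Chi. Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing. arXiv:2101.05113, 2021.
- F. Pashakhanloo, J. Zavatone-Veth. Broken scale symmetries in undercomplete linear autoencoders. arXiv:2610.03640, 2026.
- R. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.
- X. Tang, J. Li, D. Zou. A convergence analysis of adaptive optimizers under floating-point quantization. arXiv:2510.21314, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
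- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Wind. Implicit regularization makes overparameterized asymmetric matrix sensing robust to perturbations. arXiv:2309.01796, 2023.
- Y. Zhang, F. Liu, Y. Chen. LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. *ICML*, 2025.

# Appendix

**Proof roadmap.** Section A proves the one-step estimates. Section B closes the induction and proves the four theorems. Section C states three cited facts, (F1)–(F3), and proves the gradient inequality used in Theorem 4.3(b). All constants in Sections A and B.1 are absolute.

## A Algebraic Reductions and One-Step Propagation

### A.1 Separating static and dynamic errors

Define
$$\bar X=\frac{\widehat X}{\sqrt N},\quad \bar Y=\frac{Y-\widehat X\widehat W}{\sqrt N},\quad \Sigma=\bar X^\top\bar X,\quad H=\bar X\Delta-\bar Y,\quad f(M)=\tfrac12\|\bar XM-\bar Y\|_F^2 .$$
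Let $\|\cdot\|_\circ$ be either the Frobenius norm or the operator norm. In Sections A and B.1 we assume
$$\tfrac12I\preceq\Sigma\preceq2I,\qquad\|H\|_\circ\le\nu.\tag{2}$$
For a pair $(A,B)$, write $M=AB$, $K=\bar XM-\bar Y$ and $D=A^\top A-BB^\top$. The gradient of $f(AB)$ is
$$\nabla=(\nabla_A,\nabla_B)=(\bar X^\top KB^\top,\ A^\top\bar X^\top K).$$

An **$\alpha$-step** is an update
$$(A_+,B_+)=(1-\eta\omega)(A,B)-\eta g,\qquad g=(g_A,g_B)=(\bar X^\top J,\ L^\top G),$$
with the following two properties.

- The matrices $\widehat A,\widehat B,L,J$ approximate $A,B,\bar X\widehat A,G\widehat B^\top$, respectively, with entrywise relative error at most $\alpha$.
- We have $\|G-E\|\le\alpha\|E\|_\circ$, where $E=L\widehat B-\bar Y+P$ for some $P$ with $\|P\|_F\le\alpha\Lambda$.

The errors may change arbitrarily between steps. Under Assumption 3.2, iteration (1) consists of $\epsilon$-steps for the Frobenius norm, with $P=0$.

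**Lemma A.1 (Zero columns stay zero).** *Under spectral initialization, column $j$ of $A_t$ and row $j$ of $B_t$ vanish for all $j>r^*$ and all $t$. The remaining columns and rows follow (1) with $r=r^*$.*

*Proof.* The matrix $G_f=X^\top X\Delta/N$ has rank at most $r^*$, which gives the claim at $t=0$. Assumption 3.2 forces $\mathcal Q_i(0)=0$. If the claim holds at time $t$, then column $j$ of both $\mathcal Q_l(\cdot)$ and $\mathcal Q_r(\cdot)$ in (1) is zero. Index $j$ therefore receives no update and contributes nothing to $Z_t$. ∎

### A.2 Propagation of the loss and the imbalance

**Lemma A.2.** *Let $(A,B)$ have inner dimension $s$, and let $e=\alpha\sqrt s\le1$. Suppose $\|A\|^2,\|B\|^2\le2\Lambda$, $\|K\|_\circ\le\Lambda$, $\eta\le c/\Lambda$ and $0\le\omega\le\alpha\Lambda$. Put $\mu=\|K\|_\circ+e\Lambda$. Every $\alpha$-step satisfies $\|G\|\le C\mu$ and*
$$f(M_+)\le f(M)-\tfrac\eta2\|\nabla\|_F^2+C\eta e^2\Lambda^3,\tag{3}$$
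$$\|D_+\|\le(1-\eta\omega)\|D\|+C\eta e\Lambda\mu+2\eta^2\|\nabla\|_F^2.\tag{4}$$

*Proof.* Since $\|A\|_F,\|B\|_F\le\sqrt{2s\Lambda}$, we have
$$\|\widehat B-B\|_F+\|L-\bar XA\|_F\le Ce\sqrt\Lambda .\tag{5}$$
Hence $E-K=(L-\bar XA)\widehat B+\bar XA(\widehat B-B)+P$ has Frobenius norm at most $Ce\Lambda$. As $\mu\le2\Lambda$, this gives $\|G\|\le C\mu$ and $\|G-E\|\le C\alpha\Lambda$. Moreover,
$$\|J-GB^\top\|_F\le\|G\|\big(\alpha\|\widehat B\|_F+\|\widehat B-B\|_F\big)\le Ce\sqrt\Lambda\,\mu.\tag{6}$$

*The loss.* Write
$$\begin{aligned}g_A-\nabla_A&=\bar X^\top\big[(J-GB^\top)+(G-E)B^\top+(E-K)B^\top\big],\\ g_B-\nabla_B&=(L-\bar XA)^\top G+(\bar XA)^\top(G-E)+(\bar XA)^\top(E-K).\end{aligned}$$
Each term has Frobenius norm at most $Ce\Lambda^{3/2}$, and so does $\omega(A,B)$. Thus $v=g+\omega(A,B)$ satisfies $\|v-\nabla\|_F\le Ce\Lambda^{3/2}$ and $\|v_A\|\le C\Lambda^{3/2}$.

It follows that $M_+-M=-\eta(v_AB+Av_B)+\eta^2v_Av_B$ has Frobenius norm at most $C\eta\sqrt\Lambda\|v\|_F$. Expanding the quadratic $f$ and using $\|\bar X^\top K\|\le C\Lambda$, we get
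$$f(M_+)-f(M)\le-\eta\langle\nabla,v\rangle+C\eta^2\Lambda\|v\|_F^2\le-\tfrac\eta2\|\nabla\|_F^2+\tfrac\eta2\|v-\nabla\|_F^2 .$$
The last step uses $C\eta\Lambda\le\frac12$. This proves (3).

*The imbalance.* With $S=A^\top g_A-g_BB^\top$,
$$D_+=(1-\eta\omega)^2D-\eta(1-\eta\omega)(S+S^\top)+\eta^2(g_A^\top g_A-g_Bg_B^\top).$$
The term $(\bar XA)^\top GB^\top$ cancels inside $S$, leaving
$$S=(\bar XA)^\top(J-GB^\top)+(\bar XA-L)^\top GB^\top .$$
By (5) and (6), $\|S\|\le Ce\Lambda\mu$. Finally, $\eta^2\|g\|_F^2\le2\eta^2\|\nabla\|_F^2+C\eta e^2\Lambda^2$. This proves (4). ∎

### A.3 Local geometry at exact rank

**Lemma A.3.** *Let $\nu\le\lambda/32$. Then $\Delta_{\mathcal Q}$ is unique and $\|\Delta_{\mathcal Q}-\Delta\|_\circ\le3\nu$. For a pair of inner dimension $r^*$, put $x=\|\Sigma^{1/2}(M-\Delta_{\mathcal Q})\|_F$ and $F=f(M)-f(\Delta_{\mathcal Q})$. Then*
$$\|K\|_\circ\le x+3\nu,\qquad x^2/4\le F\le3x^2/4 .$$
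*If also $x\le\lambda/16$ and $\|D\|\le\lambda/4$, then the squared singular values of $A$ and $B$ lie in $[\lambda/2,2\Lambda]$, and*
$$\lambda F/12\le\|\nabla\|_F^2\le C\Lambda x^2 .$$

*Proof.* Let $\Theta=\Sigma^{-1/2}\bar X^\top\bar Y$. Then $f(M)=\frac12\|\Sigma^{1/2}M-\Theta\|_F^2+\text{const}$ and $\|\Theta-\Sigma^{1/2}\Delta\|_\circ\le\nu$. Split $\Theta=\Theta_0+\Theta_1$, where $\Theta_0$ is the rank-$r^*$ truncated SVD. The Eckart–Young–Mirsky and Weyl inequalities give $\|\Theta_1\|_\circ\le\nu$ and $\sigma_{r^*}(\Theta_0)\ge\lambda/2$.

Hence $\Delta_{\mathcal Q}=\Sigma^{-1/2}\Theta_0$ is unique, and $\|\Sigma^{1/2}(\Delta_{\mathcal Q}-\Delta)\|_\circ\le2\nu$. The bounds on $\Delta_{\mathcal Q}-\Delta$ and $K$ follow.

*Growth of the loss.* Put $\widetilde M=\Sigma^{1/2}M$ and $R=\widetilde M-\Theta_0$, so that $F=x^2/2-\langle R,\Theta_1\rangle$. The matrix $\Theta_0$ is also a best rank-$r^*$ approximation of $\Theta_0\pm2\Theta_1$. Therefore $\|R\mp2\Theta_1\|_F\ge\|2\Theta_1\|_F$, which says that $|\langle R,\Theta_1\rangle|\le x^2/4$.

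*The factors.* Under the extra hypotheses, $\|M-\Delta\|\le\lambda/4$, so both factors have rank $r^*$. Let $v$ be a unit eigenvector of $A^\top A$ with eigenvalue $a^2$, where $a>0$, and let $b=\|B^\top v\|$. Then
$$|a^2-ab|\le|a^2-b^2|\le\|D\|,\qquad ab=\|M^\top(Av/a)\|.\tag{7}$$
Since $Av/a$ is a unit vector in the column space of $M$, we have $ab\in[3\lambda/4,5\Lambda/4]$. This bounds $a^2$ as claimed. The argument for $B$ is symmetric.

*The gradient.* Let $\Pi_1,\Pi_2$ project onto the column and row spaces of $\widetilde M$, and note that $\sigma_{r^*}(\widetilde M)\ge\lambda/2$. From $\Theta_0=\Theta_0\Theta_0^+\Theta_0$ we get
$$\|(I-\Pi_1)R(I-\Pi_2)\|_F=\|(I-\Pi_1)R\Theta_0^+R(I-\Pi_2)\|_F\le2x^2/\lambda\le x/8 .$$
Since $\widetilde M^\top\Theta_1=R^\top\Theta_1$, we have $\|\Pi_1\Theta_1\|_F\le2\nu x/\lambda\le x/16$. Likewise $\|\Theta_1\Pi_2\|_F\le x/16$.

For $R'=R-\Theta_1$, the matrix $R'-(I-\Pi_1)R'(I-\Pi_2)$ therefore has Frobenius norm in $[x/2,2x]$. Also $\nabla_A=\Sigma^{1/2}R'B^\top$ and $\nabla_B=(\Sigma^{1/2}A)^\top R'$. Thus
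$$\|\nabla\|_F^2\ge\tfrac\lambda4\big(\|R'\Pi_2\|_F^2+\|\Pi_1R'\|_F^2\big)\ge\lambda x^2/16\ge\lambda F/12 .$$
The same two identities give $\|\nabla\|_F^2\le C\Lambda x^2$. ∎

## B Convergence Analysis

### B.1 The induction

**Theorem B.1 (Spectrum-explicit guarantee).** *Assume (2), and consider any sequence of $\alpha$-steps of inner dimension $r^*$. Put $e=\alpha\sqrt{r^*}$ and $\Gamma=\kappa e(\nu+\kappa e\Lambda)$. Suppose $D_0=0$ and*
$$\eta\le c/\Lambda,\quad0\le\omega\le\alpha\Lambda,\quad\sqrt{r^*}\,\nu\le c\lambda,\quad e\kappa^{3/2}\le c,\quad\|M_0-\Delta\|_F\le c\lambda .$$
*Then for every $t$ with $\Gamma\min\{\eta t,1/\omega\}\le c$, where $1/0=\infty$,*
$$x_t\le2\varrho^tx_0+Ce\sqrt\kappa\,\Lambda\le\lambda/16,\qquad\|D_t\|\le\lambda/4 .\tag{8}$$

*Proof.* The matrix $\Delta_{\mathcal Q}-\Delta$ has rank at most $2r^*$, so Lemma A.3 gives $x_0\le8c\lambda$. Also $e\sqrt\kappa\Lambda\le c\lambda$. For small $c$, the middle expression in (8) is therefore at most $\lambda/16$, and (8) holds at $t=0$.

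Suppose (8) holds at all times $j<t$. Lemmas A.2 and A.3 apply at those times and give
$$F_{j+1}\le(1-\eta\lambda/24)F_j+C\eta e^2\Lambda^3 .$$
Thus $F_t\le(1-\eta\lambda/24)^tF_0+C\kappa e^2\Lambda^2$. The comparison $x^2/4\le F\le3x^2/4$ yields the bound on $x_t$.

Next use (4), $\eta\Lambda\le1$ and $e\Lambda x_j\le x_j^2+e^2\Lambda^2$ to obtain
$$\|D_{j+1}\|-(1-\eta\omega)\|D_j\|\le C\eta\big(x_j^2+e\Lambda\nu+e^2\Lambda^2\big)\le C\eta\big(\varrho^{2j}x_0^2+\lambda\Gamma\big).$$
Iterating gives $\|D_t\|\le Cx_0^2/\lambda+C\lambda\Gamma\min\{\eta t,1/\omega\}\le\lambda/4$. ∎

### B.2 Proofs of Theorems 4.2, 4.3(a) and 4.5

By Lemma A.1 we may take $r=r^*$. By (F1), with probability at least $1-2e^{-cN}$ we have $\|X^\top X/N-I\|\le\delta$, where $\delta$ is a small multiple of $1/(\kappa\sqrt{r^*})$. On this event $D_0=0$ and $\|M_0-\Delta\|_F\le\delta\sqrt{r^*}\Lambda\le c\lambda$. We also have
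$$\sqrt N\,H=\widehat X(\widehat W-W^\natural)+(\widehat X-X)W^* .\tag{9}$$

*Arbitrary rounding.* Assumption 3.2 gives $\|\widehat X-X\|_F\lesssim\epsilon\sqrt{Nd}$ and $\|\widehat W-W^\natural\|_F\lesssim\epsilon\sqrt d$. By (9), condition (2) holds in the Frobenius norm with $\nu=C\epsilon\sqrt d$. Apply Theorem B.1 with $\alpha=\epsilon$, so that $\Gamma\lesssim\epsilon^2\sqrt d$. Together with $\|\Delta_{\mathcal Q}-\Delta\|_F\le3\nu$, this proves Theorems 4.2 and 4.3(a).

*Stochastic rounding.* Let $V$ be an $n_1\times n_2$ input to a stochastic quantizer. Apply (F2) conditionally to the symmetric dilations of the entrywise errors. The variance parameter is $\epsilon^2$ times the largest squared row or column norm of $V$, so it is at most $\epsilon^2\|V\|^2$. Hence
$$\Pr\big(\|\mathcal Q(V)-V\|>\bar\epsilon\|V\|\big)\le(n_1+n_2)e^{-\bar\epsilon^2/(8\epsilon^2)}\le p/(T+2).$$
Take a union bound over $X$, $W^\natural$ and the first $T$ residuals. On the resulting event, (2) holds in the operator norm with $\nu=C\bar\epsilon$, and the first $T$ updates are $\bar\epsilon$-steps for that norm. Theorem B.1 applies with $\Gamma\lesssim\bar\epsilon^2$. Since $\|\Delta_{\mathcal Q}-\Delta\|_F\le3\sqrt{2r^*}\,\nu$, Theorem 4.5 follows. ∎

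### B.3 Proof of Theorem 4.3(b)

Write $\zeta=\epsilon\sqrt d$ and $\xi=\zeta+\epsilon^{2/3}$. We use the event of Section B.2 and the Frobenius norm, so $\nu=C\zeta$.

*First case.* Split $A=[A',A'']$ after column $r^*$, and split $B$ and $L$ correspondingly. Put $n_t=\|A_t''\|_F^2+\|B_t''\|_F^2$. By Weyl's inequality, $n_0=2\sum_{r^*<i\le r}\sigma_i(G')\lesssim\zeta$. The pair $(A_0',B_0')$ has zero imbalance, and $\|A_0'B_0'-G_f\|_F\le2\|G'-G_f\|_F\lesssim\zeta$.

Suppose $n_j\le4n_0$ for all $j<t$, where $\eta t\zeta\le c$. Then $P_j=L_j''\widehat B_j''$ has norm $O(\zeta)$. So $(A',B')$ makes $\alpha$-steps with $\alpha=C\zeta$, and Theorem B.1 applies to this pair through time $t$. The surplus block satisfies
$$\sqrt{n_{j+1}}\le(1+C\eta\|G_j\|)\sqrt{n_j}.$$
Lemmas A.2 and A.3 and the bound (8) give
$$\eta\sum_{j<t}\|G_j\|\lesssim x_0+\eta t\zeta\lesssim\delta+\zeta+\eta t\zeta .$$
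For small $\delta$ and $c$, it follows that $n_t\le4n_0$. This closes the induction. Adding $\|A_t''B_t''\|_F\le n_t$ to the error of $A_t'B_t'$ proves the first case.

*Second case.* The first case covers all $t\le t_1=\lceil48\log(1/\zeta)/(\eta\lambda)\rceil$. For the full pair it gives $\|K_{t_1}\|_F\lesssim\zeta$ and $\|D_{t_1}\|\le\lambda/4+O(\sqrt\zeta)\le\lambda/3$.

Fix a large constant $C_1$, and take $c$ small relative to it. We show by induction that, for $t\ge t_1$ with $\eta t\epsilon\xi\le c$,
$$\|K_t\|_F\le C_1\xi,\qquad\|D_t\|\le\lambda/2 .\tag{10}$$
Under (10), $y_t=\|M_t-\Delta\|_F\le\sqrt2(C_1\xi+\nu)$, which is the required error bound. Applying (7) to a top eigenvector gives $\|A_t\|^2,\|B_t\|^2\le\|M_t\|+\|D_t\|\le2\Lambda$. Thus Lemma A.2 applies with $s=r$ and $\alpha=\epsilon$.

If $\|K_t\|_F\ge C_1\xi/2$, then $y_t\ge\max\{6\nu,C_1\xi/4\}$. Lemma C.1 gives $\|\nabla_t\|_F^2\gtrsim C_1^3\epsilon^2$, so $f$ decreases by (3). Otherwise, (3) gives $f(M_{t+1})\le C_1^2\xi^2/8+O(\epsilon^2)$. In both situations $\|K_{t+1}\|_F\le C_1\xi$.

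Summing (3) gives $\eta\sum_{j=t_1}^t\|\nabla_j\|_F^2\lesssim\zeta^2+\eta t\epsilon^2$. Summing (4) then gives
$$\|D_{t+1}\|\le\lambda/3+O(\zeta^2+C_1\eta t\epsilon\xi)\le\lambda/2 .\qquad∎$$

### B.4 Proof of Theorem 4.4

Let $w=\mathbf 1_d/\sqrt d$.

**Part (a).** Let $\mathsf H$ be a $d\times d$ Hadamard matrix, and let $X$ have independent random signs as entries. Set
$$W^\natural=d^{-1/2}\big(\mathsf H+\tfrac\epsilon4\mathbf 1_d\mathbf 1_d^\top\big),\qquad\Delta=ww^\top .$$
The floating-point neighbors of $1$ are $1-\epsilon$ and $1+2\epsilon$, and $d^{-1/2}$ is a power of two. Hence $\widehat X=X$ and $\widehat W=\mathsf H/\sqrt d$. The loss $f$ vanishes at $(1+\epsilon\sqrt d/4)\Delta$, so this matrix is $\Delta_{\mathcal Q}$. The first bound of Theorem 4.2 proves the claim.

**Part (b).** Choose a small absolute constant $\delta$, then a large absolute constant $C_1$, and finally $c$. Put
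$$z=\tfrac12\epsilon\sqrt d,\qquad\alpha=\frac{\delta\epsilon}{2C_1^2}.$$
Then $C_1^2\alpha\le\delta z$, and we may assume $z\le\delta^2$. Until the final iteration count, implied constants do not depend on $\delta$ or $C_1$.

**The data.** Choose vectors $v_\sigma$ very close to $\sigma\in\{\pm1\}^d$, with sum zero, such that the numbers $\|v_\sigma\|^2$ are linearly independent over $\mathbb Z$. Almost every choice with sum zero has this property. Indeed, suppose $\sum n_\sigma\|v_\sigma\|^2$ vanishes identically on that subspace. Taking $v_\sigma=-v_\tau$ and all other vectors zero gives $n_\sigma+n_\tau=0$ for all $\sigma\ne\tau$, so $n=0$.

Whiten these vectors to obtain points $x_\sigma$ with $\|x_\sigma-\sigma\|\le\delta$. The uniform law on the $x_\sigma$ is centered, isotropic and $O(1)$-sub-Gaussian. By construction, $S=X^\top X/N$ determines the multiset of sample points.

Distinct positive semidefinite matrices have distinct squares. We can therefore choose a generic unit vector $\Delta$, within $\delta/\sqrt d$ of the first basis vector, for which $B_0=\|S\Delta\|^{1/2}$ takes distinct values on distinct multisets. Note that $|x_\sigma^\top\Delta|=1+O(\delta)$ for every $\sigma$.

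**The recursion.** Set $W^*=w$ and $W^\natural=w-\Delta$. Take
$$\mathcal Q_d(u)=u+\tfrac\epsilon2\mathbb 1\{|u|\ge\tfrac12\},\qquad\mathcal Q_l(u)=u+\alpha|u| .$$
We construct $\mathcal Q_B$ below, and the other quantizers are the identity. With $o=\mathbf 1_N/\sqrt N$, we have $\bar X=X/\sqrt N+zow^\top$ and $H=zo$.

Apply (F1) to the vectors $(x_i,1)$ multiplied by independent random signs. With probability at least $1-2e^{-cN}$, we get $\|S-I\|\le\delta$, $\|\Sigma-I\|\le2\delta$ and $\|\bar X^\top o\|\le2\delta$. We consider only such samples.

Put $m=\Delta_{\mathcal Q}$ and $h=\bar Xm-\bar Y$. Since $k=1$, $m$ is the ordinary least-squares solution. Hence
$$\bar X^\top h=0,\qquad h=z(o+O(\delta)),\qquad\|m-\Delta\|\le3z .$$
Write $a=A$, $b=B$ and $\hat b=\mathcal Q_B(b)$, and take absolute values entrywise. The iteration is
$$\begin{gathered}L=\bar Xa+\alpha|\bar Xa|,\qquad G=L\hat b-\bar Y=\bar X(a\hat b-m)+\alpha\hat b|\bar Xa|+h,\\ a_+=a-\eta\hat b\bar X^\top G,\qquad b_+=b-\eta L^\top G .\end{gathered}\tag{11}$$
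Let $q=ab-m$ and $\Pi=aa^\top/\|a\|^2$.

**One quantizer for all samples.** For each of finitely many steps, the three phases below specify a nondegenerate interval of allowed values of $\hat b$, all within $\epsilon|b|$ of $b$. Throughout, $L\ne0$, so $b_+$ is a nonconstant affine function of $\hat b$.

The trajectory depends only on the multiset of sample points, and there are finitely many multisets. Process them one at a time. At each step choose an allowed $\hat b$ for which $b_+$ differs from zero, from all initial values, and from all values generated so far. No input then occurs twice. Setting $\mathcal Q_B(b)=\hat b$ on these inputs, and $\mathcal Q_B(u)=u$ elsewhere, defines a single function satisfying Assumption 3.2.

**Phase 1: convergence.** Allow $|\hat b-b|\le\alpha|b|$ for $\lceil48\log(1/\alpha)/\eta\rceil$ steps. Theorem B.1 applies with $\Gamma=\alpha(z+\alpha)$. Throughout this phase $b^2\ge1/2$ and $|b_+-b|=O(\eta)$, so $b$ stays positive. At the end,
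$$\|q\|\le C_1\alpha,\qquad D=\|a\|^2-b^2\ge-\tfrac14,\qquad b>0.\tag{12}$$

**Phase 2: drift.** Conditions (12) imply $\|a\|b=1+O(z)$, $\|a\|\ge1/2$ and $b\le3$. Also $\|L\|^2=\|a\|^2(1+O(\delta))$. Put
$$\beta=\frac{L^\top\bar Y}{\|L\|^2},\qquad\gamma=\frac{b^2}{\|L\|^2}=O(1),\qquad\chi=\delta\|q\|+\alpha .$$
Allow $\hat b=\beta+\gamma\theta$ for $\theta\in[b-\beta,\ b-\beta+\alpha b]$. Then $b_+=b-\eta b^2\theta$.

We have $b-\beta=L^\top(\bar Xq+\alpha b|\bar Xa|+h)/\|L\|^2$ and $L^\top h=\alpha|\bar Xa|^\top h$. Consequently,
$$a(b-\beta)=\Pi q+O(\chi),\qquad a\theta=\Pi q+O(\chi).$$
Thus $|\hat b-b|=O(C_1\alpha b)\le\epsilon b$, so the choice is admissible. Also $|b_+-b|=O(\eta C_1\alpha b)$, so $b_+>0$.

Next, $a\hat b-m=(I-\Pi+\gamma\Pi)q+O(\chi)$, and by (11) the same formula holds for $\bar X^\top G$. Since $b_+\hat b=b^2(1+O(\delta))$,
$$q_+=q+b_+(a_+-a)+a(b_+-b)=\big(I-\eta b^2(I+\gamma\Pi)\big)q+O(\eta b^2\chi).$$
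For small $\delta,\eta$ and large $C_1$, this gives
$$\|q_+\|\le(1-\eta b^2/2)\|q\|+O(\eta b^2\alpha)\le C_1\alpha .$$

For the imbalance, (11) yields the exact identity
$$D_+-D=2\eta\alpha|\bar Xa\hat b|^\top G+2(\hat b-b)(b_+-b)+\|a_+-a\|^2-(b_+-b)^2 .$$
Here $|\bar Xa\hat b|=o+O(\delta)$ and $G=z(o+O(\delta))$. The second and fourth terms are $O(\eta C_1^2\alpha^2)=O(\delta\eta\alpha z)$, and the third is nonnegative. Therefore
$$D_+-D\ge\eta\alpha z .$$
So (12) persists. For a large absolute constant $C_2$, we reach $\eta\|a\|^2\ge C_2$ within $O(C_2/(\eta^2\alpha z))$ steps. Let $a_*$ be the value of $a$ at that time.

**Phase 3: instability.** In the first step allow $\hat b\in[(1+\epsilon/2)b,(1+\epsilon)b]$. Afterwards allow $|\hat b-b|\le\alpha|b|$. Stop as soon as $\|q\|>2$. Put $p=a\hat b-m$. We claim that, until stopping, $\|p\|$ at least doubles at each step and
$$\|\Pi p\|\ge\|p\|/3,\qquad\|p\|\ge\epsilon/4,\qquad\|q\|\le2\|p\|,\qquad\|a-a_*\|\le1.\tag{13}$$
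At the first step, (13) follows from $p=q+a(\hat b-b)$ and $\|q\|\le\delta\epsilon$.

Assume (13) and $\|q\|\le2$. Then $\|p\|\le3$, $\|a\||\hat b|=O(1)$ and $\alpha=O(\delta\|p\|)$. By (11),
$$|L^\top G|=|a^\top p|+O(\delta\|a\|\|p\|)\ge\tfrac14\|a\|\|p\|,\qquad\|a_+-a\|=O(\eta\|p\|/\|a\|).$$
Write
$$q_+=\big[q+b(a_+-a)\big]-\eta(L^\top G)a_+ .$$
The bracket has norm at most $3\|p\|$. The last term is parallel to $a_+$ and has norm at least $12\|p\|$ when $C_2$ is large. Hence $\|q_+\|\ge9\|p\|$ and $\|\Pi_+q_+\|\ge\frac35\|q_+\|$.

If $\|q_+\|\le2$, then $p_+=q_+ +O(\alpha)=q_+ +O(\delta\|q_+\|)$. This proves the doubling and the first three conditions of (13). By the doubling, the total movement of $a$ is $O(\eta\sum_t\|p_t\|)=O(\eta)\le1$, which proves the fourth.

The phase therefore stops within $O(\log(1/\epsilon))$ steps. At that time $\|ab-\Delta\|\ge2-3z\ge1$. The three phases together take at most $C/(\eta^2\epsilon^2\sqrt d)$ steps. ∎

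## C Technical Lemmas

We use three published results.

**(F1)** (Vershynin, 2018, Theorem 4.6.1.) Let $X\in\mathbb R^{N\times d}$ have independent centered isotropic rows with sub-Gaussian norm $O(1)$. If $\delta\in(0,1)$ and $N\ge Cd/\delta^2$, then $\|X^\top X/N-I\|\le\delta$ with probability at least $1-2e^{-c\delta^2N}$.

**(F2)** (Tropp, 2012, Theorem 1.3.) Let $S_i$ be independent, centered, symmetric $n\times n$ random matrices with $S_i^2\preceq V_i^2$ for fixed symmetric $V_i$. For $u\ge0$,
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_iS_i\big)\ge u\Big)\le n\exp\Big(-u^2\big/\big(8\|\textstyle\sum_iV_i^2\|\big)\Big).$$

**(F3)** (Powers & Størmer, 1970.) Positive semidefinite matrices satisfy $\|S_1^{1/2}-S_2^{1/2}\|_F^2\le\|S_1-S_2\|_*$.

**Lemma C.1 (Gradient inequality at surplus rank).** *Let Assumption 4.1 hold, and let (2) hold in the Frobenius norm. Suppose $(A,B)$ has inner dimension $r$ and $\|A\|^2,\|B\|^2\le2\Lambda$. If $y=\|AB-\Delta\|_F$ lies in $[6\nu,c]$, then $\|\nabla\|_F^2\gtrsim y^3$.*

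*Proof.* Put $\Psi=\bar X^\top K$. Since $K=\bar X(M-\Delta)+H$, we have $\|\Psi\|_F\lesssim y$ and
$$\langle\Psi,M-\Delta\rangle\ge y^2/2-\sqrt2\,\nu y\ge y^2/4 .\tag{14}$$
Let $\Pi_1,\Pi_2$ project onto the top $r^*$ left and right singular spaces of $M$. Set
$$\Psi'=(I-\Pi_1)\Psi(I-\Pi_2),\qquad A'=(I-\Pi_1)A,\qquad B'=B(I-\Pi_2).$$
We have $\sigma_{r^*}(M)\ge\lambda/2$, $M^\top\Psi=B^\top\nabla_B$ and $\Psi M^\top=\nabla_AA^\top$. Hence $\|\Psi-\Psi'\|_F\lesssim\|\nabla\|_F$, and so $\|\Psi'B^\top\|_F+\|A^\top\Psi'\|_F\lesssim\|\nabla\|_F$.

By Eckart–Young, $\Pi_1M=M\Pi_2$ is within $2y$ of $\Delta$ in Frobenius norm. Using $\Delta=\Delta\Delta^+\Delta$, we obtain $\|(I-\Pi_1)\Delta(I-\Pi_2)\|_F\le4y^2/\lambda$. Thus $|\langle\Psi',\Delta\rangle|\lesssim y^3$.

Let $S_1=A'^\top A'$ and $S_2=B'B'^\top$, and let $\Pi$ project onto the negative eigenspace of $S_1-S_2$. By (F3),
$$\begin{aligned}\|A'\Pi\|_F^2+\|(I-\Pi)B'\|_F^2&=\tfrac12\big(\operatorname{tr}S_1+\operatorname{tr}S_2-\|S_1-S_2\|_*\big)\\&\le\operatorname{tr}\big(S_1^{1/2}S_2^{1/2}\big)\le\|A'B'\|_*\le\sqrt r\,y .\end{aligned}$$
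The last step holds because $A'B'=M-\Pi_1M$ has rank at most $r$ and Frobenius norm at most $y$. Therefore
$$\langle\Psi',M\rangle=\langle\Psi'B^\top,A'\Pi\rangle+\langle A^\top\Psi',(I-\Pi)B'\rangle\lesssim\sqrt y\,\|\nabla\|_F .$$
Substituting these bounds into (14) gives $y^2\lesssim(y+\sqrt y)\|\nabla\|_F+y^3$. For $y\le c$, this implies $\|\nabla\|_F\gtrsim y^{3/2}$. ∎
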